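# A Temporal-Difference Converse to the Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient theorem shows that weighting states by the discounted state distribution is sufficient for an actor to ascend an objective. We determine which weighting is necessary. Fix a transition kernel and a critic, either exact or a linear temporal-difference fixed point, whose features separate the actions along two directions in each state. We prove that an analytic, reward-independent weighting rules out cycles for every actor if and only if it is the weighting implicitly applied by a *gradient critic* with shared features, up to the step size and the start weights. Every other weighting fails for almost every reward: an actor without aliasing, uniformly close to the tabular softmax, has an attracting cycle next to any prescribed policy. With three directions per state, the cycle can be made to attract any non-stationary initial policy. For exact critics this is a converse to the policy gradient theorem. For approximate critics it shows that even an exact correction of the state distribution generically fails. We extend the analysis to general updates that are affine in the reward, and to neural actors in which every weight is trained.

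## 1 Introduction

An actor-critic method improves the policy in each state, and must decide how much each state counts. The policy gradient theorem (Sutton et al., 2000) gives one answer, the discounted state distribution of the current policy. This distribution is awkward to sample, particularly from replayed data, and practical algorithms replace it. OffPAC (Degris et al., 2012) and SAC (Haarnoja et al., 2018) use the distribution of the data. On-policy implementations usually drop the discount (Nota & Thomas, 2020).

Several methods repair the mismatch. Some recover the right weights through emphatic traces (Imani et al., 2018) or density ratios (Liu et al., 2019). Tosatto et al. (2022) and Ni et al. (2022) instead learn a gradient critic, the derivative of the action-value function with respect to the policy parameters. Tosatto et al. also observe that when the two critics share their features, the gradient critic is the derivative of the approximate value critic. Maei (2018) had earlier proposed to follow the exact gradient of an approximate objective. All these results give sufficient conditions. They leave open whether some other, perhaps cheaper, weighting would do as well.

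The negative results we know concern particular weightings on particular MDPs. Imani et al. (2018) and Nota & Thomas (2020) give examples in which an uncorrected update finds a poor policy because the actor cannot tell two states apart. Nota & Thomas also show that their update is not a gradient, and Schwab (2026) gives a criterion of this kind for length-normalized updates. Yet an update that is not a gradient can still converge. A tabular actor reaches the optimum under any weighting that keeps covering the states (Laroche & Tachet des Combes, 2021; Wang et al., 2025). The damage is therefore commonly attributed to aliasing. Laroche & Tachet des Combes expect it to disappear for high-capacity networks, and Tosatto et al. propose correcting only the last layer.

In this work, we classify all analytic, reward-independent weightings at once, for any transition kernel and any linear temporal-difference (TD) critic satisfying a rank condition. The gradient critic with shared features is the only one that works for every actor. Any other weighting can be trapped next to an arbitrary policy, for almost every reward, by an actor that represents each stochastic policy exactly once. The failing weightings include the uncorrected ones, their blends with the gradient critic and, when the critic is approximate, the discounted state distribution itself.

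The proofs use the integrability of one-forms. The link between non-integrability and reachability is due to Carathéodory (1909), and its link with improving cycles is known in consumer theory (Hurwicz & Richter, 1979). Adversarial parameterizations have been built for critics by Tsitsiklis & Van Roy (1997) and Brandfonbrener & Bruna (2020). Our main step is to show, through the gradient Bellman equation, that integrability forces the gradient critic.

## 2 The Issue of Choosing a Weighting

We consider finite sets $\mathcal S$ and $\mathcal A$, a transition matrix $P\in\mathbb R^{\mathcal{SA}\times\mathcal S}$, a reward $r\in\mathbb R^{\mathcal{SA}}$ and a discount $\gamma\in(0,1)$. "Almost every" refers to Lebesgue measure.

A policy with full support is the softmax of a unique logit vector $z$ in
$$Z=\bigoplus_s Z_s,\qquad Z_s=\Big\{z(s,\cdot):\sum_a z(s,a)=0\Big\},\qquad N=\dim Z .$$
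We write $(\Pi q)(s)=\sum_a\pi(a|s)q(s,a)$ and $P_\pi=\Pi P$, and $H(s)$ for the entropy of $\pi(\cdot|s)$. The symbol $d$ denotes differentiation in $z$. One-forms are identified with vector fields through the Euclidean inner product.

**Actors.** An actor is a smooth map $z=f(\theta)$. It is *invertible* if $f$ is a diffeomorphism of $Z$ that equals the identity outside a compact set. Such an actor has no aliasing, and both its Jacobian and the inverse Jacobian are bounded. It is *$\varepsilon$-tabular* if, in addition, $\sup_\theta|f(\theta)-\theta|<\varepsilon$.

**Critics.** Fix a linear map $\Psi$ on $\mathbb R^{\mathcal{SA}}$ and an entropy weight $\tau\ge0$. The critic is the solution of
$$Q=\Psi(r+\gamma PV),\qquad V=\Pi Q+\tau H. \tag{1}$$
The exact critic is $\Psi=I$. Features $\Phi$ and a diagonal matrix $D$ of sampling probabilities give $\Psi=\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top D$, and (1) is then the off-policy TD fixed point. We do not assume realizability.

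Put $\hat P=\Psi P$ and $\hat P_\pi=\Pi\hat P$. The critic evaluates $\pi$ exactly in the possibly signed model $\hat P$ (compare Parr et al., 2008). We work on a connected open set $\Omega\subseteq Z$ on which $I-\gamma\hat P_\pi$ is invertible. For linear features this is the usual invertibility of the TD matrix. For the exact critic we take $\Omega=Z$.

The *rank of the critic at $s$* is
$$\rho_s=\dim\big\{(q(s,a)-q(s,a'))_{a,a'}:\ q\in\operatorname{ran}\Psi\big\}.$$
It equals $|\mathcal A|-1$ for the exact critic, and $\min(n_f,|\mathcal A|-1)$ for $n_f$ generic features.

**Weighted Updates.** The immediate gradient at $s$ is the one-form
$$g_s=\sum_a\big(Q(s,a)-\tau\log\pi(a|s)\big)\,d\pi(a|s).$$
It acts only on the block $Z_s$. A *weighting* is a real-analytic map $m:\Omega\to\mathbb R^{\mathcal S}\setminus\{0\}$. It may depend on the transitions, the features and the behavior policy, but not on the reward. The actor follows
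$$\dot\theta=Df(\theta)^\top\omega_r(f(\theta)),\qquad \omega_r=\sum_s m(s)\,g_s. \tag{2}$$
For $\tau=0$ this is the familiar update $\sum_s m(s)\sum_aQ(s,a)\nabla_\theta\pi_\theta(a|s)$.

An *attracting cycle* is a non-constant periodic orbit of (2) that attracts a neighborhood of itself exponentially fast.

## 3 Weightings as Gradient Critics with a Moving Start

Differentiating (1) shows that $\Gamma=dQ$ solves the projected gradient Bellman equation
$$\Gamma=\gamma\Psi P(g+\Pi\Gamma).$$
Thus $\Gamma$ is the gradient critic with shared features (Tosatto et al., 2022, Lemma 2). Moreover,
$$dV=g+\Pi\Gamma=g+\gamma\hat P_\pi\,dV. \tag{3}$$
Querying the two critics at fixed start weights $\nu_0\in\mathbb R^{\mathcal S}$ gives the update
$$\nu_0\cdot(g+\Pi\Gamma)=d(\nu_0\cdot V)=m_{\nu_0}\cdot g,\qquad m_{\nu_0}=(I-\gamma\hat P_\pi^\top)^{-1}\nu_0 . \tag{4}$$
We call $m_{\nu_0}$ a *gradient-critic weighting*. The algorithm applies it without ever computing it.

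The identity can also be read backwards. For any weighting, (3) gives
$$\omega_r=\nu\cdot dV,\qquad \nu(z)=(I-\gamma\hat P_\pi^\top)\,m(z)\neq0. \tag{5}$$
Every weighted update therefore queries the gradient critic, at start weights $\nu$ that may move with the policy. Graves et al. (2023) made the corresponding observation for the semi-gradient. The next lemma says how $\nu$ is allowed to move.

We call a one-form $\omega$ *integrable at $z$* if $\omega\wedge d\omega=0$ at $z$. When $\omega(z)\neq0$, this means that $d\omega$ vanishes on pairs of vectors from $\ker\omega(z)$.

**Lemma 1 (Frozen Start).** *Suppose that $\omega_r$ is integrable at $z$ and that $g_s\ne0$ at $z$ for all $s$. If $\xi\in Z_x$ for some state $x$ and $g_x(\xi)=0$, then $d\nu(\xi)$ is a multiple of $\nu$.*

*Proof.* We have $g_s(\xi)=0$ for every $s$. By (3), $dV(\xi)=0$, and so $\xi\in\ker\omega_r$. For every $\xi'\in\ker\omega_r$, differentiating (5) gives
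$$0=d\omega_r(\xi,\xi')=d\nu(\xi)\cdot dV(\xi')-d\nu(\xi')\cdot dV(\xi)=d\nu(\xi)\cdot dV(\xi').$$
The forms $g_s$ are nonzero and act on different blocks, so $g:Z\to\mathbb R^{\mathcal S}$ is onto. By (3), $dV$ is onto as well, and it maps $\ker\omega_r$ onto $\nu^\perp$. Hence $d\nu(\xi)$ is orthogonal to $\nu^\perp$. ∎

Changing the reward rotates the hyperplane $\ker g_x$ and leaves $\nu$ unchanged. This is what will force the direction of $\nu$ to be constant.

## 4 Uniqueness of the Gradient Critic

We first turn non-integrability into a failure of learning. An *integral hypersurface* of $\omega$ is an embedded hypersurface whose tangent space is $\ker\omega$ at each of its points. Since restriction commutes with $d$, the form is integrable at all such points.

**Lemma 2 (Cycles).** *Let $\omega$ be a smooth one-form on $\Omega$ that is not integrable at $z_1$, and let $\varepsilon>0$.*

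*(a) For some $\varepsilon$-tabular actor $f$, the flow $\dot\theta=Df^\top\omega(f)$ has an attracting cycle whose logits stay within $\varepsilon$ of $z_1$.*

*(b) Suppose that $z_0$ and $z_1$ lie in a connected open set $O\subseteq\Omega$ in which $\omega$ has no zero and no integral hypersurface. Then $f$ can be chosen so that the cycle attracts a neighborhood of $f^{-1}(z_0)$.*

The proof is in Appendices A.1 and A.2. We can now state the main result.

**Theorem 1 (Uniqueness).** *Let $\rho_s\ge2$ for all $s$. Every weighting $m$ satisfies exactly one of the following.*

*(i) There are a fixed $\nu_0\ne0$ and a function $c:\Omega\to(0,\infty)$ with $m=c\,m_{\nu_0}$. For every reward and every actor,*
$$\frac{d}{dt}\,\nu_0\cdot V=\frac{|\dot\theta|^2}{c},$$
*so (2) has no non-constant periodic orbit.*

*(ii) For almost every reward, every $z_1\in\Omega$ and every $\varepsilon>0$, some $\varepsilon$-tabular actor has an attracting cycle within $\varepsilon$ of $z_1$. If $\rho_s\ge3$ for all $s$, then, given also any $z_0\in\Omega$ with $\omega_r(z_0)\neq0$, the actor can be chosen so that the cycle attracts all initial logits near $z_0$.*

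We call the weighting *safe* in case (i) and *unsafe* in case (ii). The proof, in Appendix A.3, combines Lemmas 1 and 2.

**Remark:** The policies in (ii) are arbitrary. With an exact critic and at least four actions, the actor can start as close as we like to an optimal policy and end up circling as close as we like to a worst one. The cycle also retains sampled updates with high probability (Appendix A.2).

### 4.1 Exact Critics

For $\Psi=I$, the weighting $m_{\nu_0}$ is the discounted state distribution. Theorem 1 then reverses the policy gradient theorem.

**Corollary 1 (Converse).** *Let the critic be exact and $|\mathcal A|\ge3$. Suppose that, for a set of rewards of positive measure, no invertible actor has an attracting cycle. Then*
$$m=c\sum_{t\ge0}\gamma^t(P_\pi^\top)^t\nu_0$$
*for a positive function $c$ and a fixed, possibly signed, vector $\nu_0$.*

For example, let $P_\pi$ be irreducible and let $m$ be its stationary distribution, as in on-policy methods that drop the discount. Then $\nu=(1-\gamma)m$, so safety requires $m$ to be constant. A constant positive $m$ satisfies $m=P_\pi^\top m$ for all $\pi$ only if no action affects any transition.

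### 4.2 Partial Corrections

Tosatto et al. (2022, Section 6) blend the gradient critic with the semi-gradient through a parameter $\lambda$. The expected update is
$$\omega_r=b\cdot\big(g+(1-\lambda)\Pi\Gamma\big), \tag{6}$$
where $b$ is the $\lambda\gamma$-discounted state occupancy of the behavior policy. We allow any fixed $b>0$. The case $\lambda=1$ is then the semi-gradient with an arbitrary fixed replay distribution.

**Corollary 2 (Blends).** *Let $\Psi\mathbf 1=\mathbf 1$ and $\rho_s\ge2$ for all $s$. If $\hat P(\cdot|s,a)$ depends on $a$ in at least one state, then (6) is unsafe for every $\lambda\in(0,1]$.*

*Proof.* By (3), the update equals $b\cdot(\lambda g+(1-\lambda)dV)$. Its start weights are therefore $\nu=b-\lambda\gamma\hat P_\pi^\top b$. Their sum is a positive constant, so $\nu$ has a constant direction only if it is constant. This would make $\hat P(\cdot|s,a)$ independent of $a$ for every $s$. ∎

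### 4.3 Shared Features Are Necessary

Consider a weighting computed in a second model $P'$ from a start distribution $\mu_0$:
$$m=\big(I-\gamma(\Pi P')^\top\big)^{-1}\mu_0. \tag{7}$$
An exact correction of the state distribution has $P'=P$. A gradient critic with its own projection $\Psi'$ has $P'=\Psi'P$. Define the matrix $E$ by $(Ev)(s,a)=v(s)$.

**Corollary 3 (Mismatched Critics).** *Let $\Psi\mathbf 1=\mathbf 1$, $P'\mathbf 1=\mathbf 1$ and $\rho_s\ge2$ for all $s$. Suppose that (7) is defined on $\Omega$ and has no zero entry at some point. Then it is safe if and only if*
$$\operatorname{ran}(P'-\hat P)\subseteq\operatorname{ran}(E-\gamma P'). \tag{8}$$
*In particular, let $\Psi$ be a fixed projection of rank less than $|\mathcal S|(|\mathcal A|-1)$, and let $\mu_0>0$. Then the exact discounted state distribution is unsafe for almost every transition matrix.*

The proof is in Appendix A.4. Condition (8) asks the two models to differ only by potential-based shaping terms (Ng et al., 1999).

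Sharing features is thus more than an economy. If the value critic is approximate, making the gradient critic exact generically destroys the guarantee in (i). There is no conflict with compatible critics (Sutton et al., 2000; Konda & Tsitsiklis, 2003), whose features are built from the actor and change with $\theta$.

## 5 Beyond State Weightings

Not every actor update has the form $m\cdot g$ with a critic as in (1). Eligibility traces, generalized advantage estimates and on-policy linear critics give other one-forms. These are still affine in the reward, which is enough for a dichotomy.

**Theorem 2 (General Updates).** *Let $\Omega$ be simply connected. Let $\omega_r$ be any family of smooth one-forms on $\Omega$, affine in $r$, whose values span at least three dimensions at each point. Exactly one of the following holds.*

*(i) $\omega_r=c\,dF_r$, where $c>0$ does not depend on $r$ and the function $F_r$ is affine in $r$.*

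*(ii) There is $z_1\in\Omega$ such that, for almost every $r$ and every $\varepsilon>0$, some $\varepsilon$-tabular actor has an attracting cycle within $\varepsilon$ of $z_1$. If the family is analytic, then for almost every $r$ this holds at every $z_1$.*

Such an update can avoid cycles for all actors only by ascending an objective. The proof is in Appendix A.5.

We next examine two assumptions of Theorem 1. If the weighting may depend on the reward, a local form of the conclusion survives.

**Proposition 1 (Reward-Dependent Weightings).** *Fix $r$ and any smooth $m:\Omega\to\mathbb R^{\mathcal S}\setminus\{0\}$. Suppose that no invertible actor has an attracting cycle. Near every point where all $g_s\neq0$, there are smooth functions $c>0$ and $F$ with $\nu=c\,\nabla F(V)$.*

*Proof.* By Lemma 2(a), $\omega_r$ is integrable everywhere. Frobenius' theorem gives $\omega_r=c\,dG$ locally. The map $V$ is a submersion, and $dG$ vanishes on $\ker dV$ by (5). Hence $G=F\circ V$ locally. Comparing with (5) gives the claim, because $dV$ is onto. ∎

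The condition $\rho_s\ge2$ cannot be dropped. With two actions there are further weightings without cycles, and for the exact critic we can list them. Write $p_s=\pi(1|s)$, $R_s=(I-\gamma P_\pi^\top)e_s$ and $\Delta_s=P(\cdot|s,1)-P(\cdot|s,2)$. The vector $R_s$ depends only on $p_s$.

**Proposition 2 (Two Actions).** *Let $\Psi=I$, $|\mathcal A|=2$, $|\mathcal S|\ge3$ and $m>0$. Case (i) of Theorem 2 holds if and only if*
$$\nu=c\,\Big(\nu_0+\sum_s\int_{1/2}^{p_s}y_s(p)R_s(p)\,dp\Big) \tag{9}$$
*for a positive function $c$, a vector $\nu_0$ and smooth scalar functions $y_s$. If two of the vectors $\Delta_s$ are linearly independent, then the blend (6) falls under case (ii) for every $\lambda\in(0,1]$.*

## 6 Extension to Neural Actors

The actors of Lemma 2 are built by hand. An ordinary network can also be carried between any two policies, over a finite time.

We consider fully connected networks with two hidden $\tanh$ layers and a linear output layer that produces the logits. The input for state $s$ is $(e_s,L)$, a one-hot code followed by a constant that serves as the bias input.

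**Theorem 3 (Neural Actors).** *Let $m$ be unsafe and $\rho_s\ge3$ for all $s$. For almost every reward, all $z_0,z_1\in\Omega$ and every $\varepsilon>0$, there are layer widths, a constant $L$ and a nonempty open set of initial weights with the following properties when all weights follow (2).*

1. *The logits start within $\varepsilon$ of $z_0$, and at a later time they are within $\varepsilon$ of $z_1$.*
2. *Until that time, the last hidden layer gives the states linearly independent features.*

*The same holds if the output layer is trained with any other smooth one-form on $\Omega$, such as the exact policy gradient.*

The proof is in Appendix A.6. By the second property, the output layer alone can represent every policy throughout the run. Neither capacity nor an exact gradient in the last layer therefore guarantees protection against a fall from a nearly optimal policy to a nearly worst one.

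## 7 Conclusion and Future Work

We have classified the state weightings under which an actor-critic update avoids cycles for every actor. They are determined by the critic. An exact critic requires the discounted state distribution. An approximate TD critic requires the discounted distribution of its own implicit model, which is what a gradient critic with shared features supplies.

The results have limits. Our actors are chosen after the MDP and may be badly conditioned, so we make no claim about how often randomly initialized networks fail. The critic is kept at its fixed point. Safety means that the critic's estimate of the return increases; it does not ensure that the estimate is accurate, or that the actor avoids policies with a singular TD matrix. Natural next steps are to classify weightings that depend on the history of training, and to study a fixed architecture under a fixed initialization law.

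## A Proofs

Appendices A.1 and A.2 prove Lemma 2. The remaining ones prove Theorem 1, Corollary 3, Theorem 2 with Proposition 2, and Theorem 3.

We use Sard's theorem and two general-position facts (Hirsch, 1976, Chapters 2 and 3).

- A path can be perturbed to miss finitely many submanifolds of codimension two.
- In dimension at least three, a compact immersed curve can be made embedded by a $C^1$-small perturbation. The perturbation may leave fixed two end pieces near which the curve is already an embedding.

### A.1 Positive Paths

A piecewise smooth path is *positive* if $\omega$ is positive on all its velocities, including the one-sided velocities at corners and endpoints. Positivity survives $C^1$-small perturbations. It also survives the rounding of a corner, because the half-space $\{\omega>0\}$ is convex.

The next lemma is a form of Carathéodory's principle. We include a proof.

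**Lemma 3 (Reachability).** *Let $\omega$ have no zero and no integral hypersurface in a connected open set $O$. For all $z_0,z_1\in O$, possibly equal, there is a non-constant positive polygonal path in $O$ from $z_0$ to $z_1$.*

*Proof.* Let $\mathcal R$ be the set of endpoints of such paths from $z_0$. It is nonempty and open. If a positive segment in $O$ starts in the closure $\overline{\mathcal R}$, then it ends in $\mathcal R$, because its start can be moved slightly into $\mathcal R$.

Suppose that $\mathcal R$ has a boundary point in $O$. Choose affine coordinates $(x,u)\in\mathbb R^{N-1}\times\mathbb R$ centered there, and a box $B=\{|x|<\delta,\ |u|<2\delta\}\subseteq O$ on which
$$\omega=a\,(du-F\cdot dx),\qquad a>0,\qquad |F|<1.$$
A segment in $B$ is positive if its increments satisfy $\Delta u>|\Delta x|$. Hence $\mathcal R$ contains the points of $B$ with $u>|x|$. It contains none with $u<-|x|$, since the origin is not in $\mathcal R$. Thus
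$$h(x)=\inf\{u:(x,u)\in\mathcal R\cap B\}$$
lies in $[-|x|,|x|]$, and the graph of $h$ lies in $\overline{\mathcal R}\setminus\mathcal R$.

It follows that the segment between two points of the graph is positive in neither direction. So $\omega$ annihilates its direction at some point $v$ of the segment, which means
$$h(x')-h(x)=F(v)\cdot(x'-x).$$
This shows first that $h$ is Lipschitz, and then that $\nabla h(x)=F(x,h(x))$. Therefore $h$ is smooth and its graph is an integral hypersurface, a contradiction. Since $O$ is connected, $\mathcal R=O$. ∎

### A.2 Building the Actor

**Lemma 4 (Realization).** *Let $\sigma$ be a compact, embedded, smooth positive curve in $\Omega$ with unit tangent $T$, and let $\varepsilon>0$. Suppose that $\sigma$ is closed, or that it is an arc with $\omega$ parallel to $T$ near both ends. There is an $\varepsilon$-tabular actor $f$ that fixes $\sigma$ pointwise and for which $W=Df^\top\omega(f)$ is a positive multiple of $T$ along $\sigma$.*

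*If $\sigma$ is closed, then $f$ is the identity outside its $\varepsilon$-neighborhood, and $\sigma$ is an attracting cycle of $W$. If $\sigma$ is an arc, then $f$ is the identity outside the $\varepsilon$-neighborhood of the points of $\sigma$ where $\omega$ is not parallel to $T$.*

*Proof.* Write points near the curve as $\theta=\sigma(t)+y$, where $t$ is arc length and $y\perp T(t)$. Then
$$\nabla t=\frac{T}{1-\sigma''\cdot y},\qquad Dy=I-T\,\nabla t^\top,\qquad \nabla|y|^2=2y .$$
Along the curve define
$$Y=\frac{T}{\omega\cdot T},\qquad n=\omega-(\omega\cdot T)T .$$
Take a smooth cutoff $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $k\ge0$ and small $\delta>0$, set
$$f(\theta)=\theta-h(\theta)Y(t),\qquad h=\chi(|y|/\delta)\,\big(n(t)\cdot y+k|y|^2\big),$$
and extend $f$ by the identity. For an arc take $k=0$. The extension is then smooth because $n$ vanishes near the ends.

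*Invertibility.* For fixed $k$ and $\delta\to0$, the formulas above give $h=O(\delta)$, $\nabla h=O(1)$ and $\nabla h\cdot T=O(\delta)$. Hence $Df=I-Y\nabla h^\top+O(\delta)$, and
$$\det Df=1-\nabla h\cdot Y+O(\delta)=1+O(\delta).$$
For small $\delta$, the map $f$ is a proper local diffeomorphism of $Z$. It is therefore a covering map, and so a diffeomorphism. It moves points by $O(\delta)$ and has the stated support.

*The curve is an orbit.* On $\sigma$ we have $Df=I-Yn^\top$. Since $Y\cdot\omega=1$, this gives $W=\omega-n=(\omega\cdot T)T$.

*Attraction.* Let $\sigma$ be closed, and write $W_k$ for the field with parameter $k$. On $|y|\le\delta/2$ its formula does not involve $\delta$, and
$$W_k=W_0-2ky+O_k(|y|^2).$$
As $W_0(\sigma(t))\perp y$, we have $y\cdot W_0\le C|y|^2$, with $C$ independent of $k$ and $\delta$. Fix $k=C+1$, and then $\delta$. In a sufficiently thin tube $U=\{|y|\le\delta_0\}$,
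$$\nabla|y|^2\cdot W=2y\cdot W\le-|y|^2. \tag{10}$$
Hence $U$ is forward invariant, and $|y|$ decays exponentially in it. ∎

*Proof of Lemma 2.* Non-integrability implies $N\ge3$.

(a) On a small ball around $z_1$ we have $\omega\wedge d\omega\ne0$. The ball thus contains no zero and no integral hypersurface. Lemma 3 gives a closed positive path in it. Round its corners, perturb it to an embedding $\sigma$, and apply Lemma 4.

(b) Carry out (a) inside $O$ with tolerance $\varepsilon/2$. This gives an actor $f_1$, a field $W$ and a tube $U\subset O$ satisfying (10). The map $f_1$ preserves $O$, and $W$ is the pullback of $\omega$ by $f_1$. So $W$, as a one-form, has no zero and no integral hypersurface in $O$.

Let $\theta_0=f_1^{-1}(z_0)$. If $\theta_0\in U$ we are done. Otherwise concatenate three paths, each positive for $W$:

1. a short piece of the orbit of $W$ from $\theta_0$;
2. a path from Lemma 3 towards $\sigma$, stopped when it first meets $U$;
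3. the orbit of $W$ from there until $|y|=\delta_0/4$.

The third piece is embedded, since $|y|$ strictly decreases along it. Round the corners and perturb to an embedding, keeping fixed an initial piece and the part with $|y|\le3\delta_0/4$.

Apply Lemma 4 to this arc and the form $W$, with a small tolerance. We obtain an $\varepsilon/2$-tabular actor $f_2$ that is the identity on $U'=\{|y|\le\delta_0/2\}$.

The actor $f=f_1\circ f_2$ has field $Df_2^\top W(f_2)$ and satisfies $f(\theta_0)=z_0$. The orbit of $\theta_0$ follows the arc into the interior of $U'$. There the field equals $W$, and (10) applies. Nearby orbits also enter $U'$, by continuous dependence on initial conditions. ∎

**Sampled Updates.** Let $\theta_{j+1}=\theta_j+a_jX_j$ with deterministic step sizes $a_j>0$. Suppose that, in a tube where (10) holds, $X_j$ is bounded and has conditional mean $W(\theta_j)$. Take a smooth nondecreasing function $\ell$ of $|y|^2$ that is $0$ on the cycle and $1$ near and beyond the boundary of the tube. By (10) and Taylor's formula, $\ell(\theta_j)+C\sum_{i\ge j}a_i^2$ is a nonnegative supermartingale until the first exit, for some constant $C$. The maximal inequality bounds the probability of ever leaving the tube by $\ell(\theta_0)+C\sum_ja_j^2$.

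### A.3 Proof of Theorem 1

If $\nu/|\nu|$ is a constant vector $\nu_0$, then $m=|\nu|\,m_{\nu_0}$. By (4), $\dot\theta=|\nu|\,\nabla_\theta(\nu_0\cdot V)$. This proves (i) and excludes (ii).

Otherwise $m$ is not of the form in (i), and some coordinate of the analytic map $\nu/|\nu|$ is not constant. There is then a state $x$ such that the restriction $\zeta(z)$ of its differential to $Z_x$ is not identically zero. The form $\zeta$ is analytic and does not depend on $r$. Lemma 1 gives the implication
$$\omega_r\text{ integrable at }z\ \text{ and all }g_s\neq0\quad\Longrightarrow\quad g_x\wedge\zeta=0\ \text{ at }z, \tag{11}$$
because $\ker g_x\subseteq\ker\zeta$ in $Z_x$.

**Dependence on the reward.** Fix $z$. The linear part of $r\mapsto Q$ is $(I-\gamma\Psi P\Pi)^{-1}\Psi$. The matrix $I-\gamma\Psi P\Pi$ has the same determinant as $I-\gamma\hat P_\pi$, and it maps $\operatorname{ran}\Psi$ into itself. So the linear part has image $\operatorname{ran}\Psi$.

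The map $q(s,\cdot)\mapsto\sum_aq(s,a)\,d\pi(a|s)$ annihilates exactly the constants. Consequently:

- the affine map $r\mapsto g_s$ has rank $\rho_s$;
- the map $r\mapsto g_x\wedge\zeta$ has rank at least $\rho_x-1$ if $\zeta(z)\ne0$;
- the map $r\mapsto\omega_r(z)$ has rank at least $2$, because some $m(s)\neq0$.

**Cycles everywhere.** By analyticity, $\{\zeta\neq0\}$ is dense in $\Omega$. Choose a countable dense subset of it. At each of its points, the rewards with $g_x\wedge\zeta=0$ or with some $g_s=0$ lie in finitely many proper affine subspaces.

By (11), for almost every $r$ the form $\omega_r$ is non-integrable on a dense set. Lemma 2(a), applied at a point of this set close to $z_1$, proves the first claim of (ii).

**Arbitrary initial policies.** Now let $\rho_s\ge3$ for all $s$. By Lemma 2(b), it suffices to prove the following.

*Claim. For almost every $r$, the open set $O_r=\{z\in\Omega:\omega_r(z)\neq0\}$ is dense and connected, and contains no integral hypersurface.*

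Consider the set of pairs $(z,r)$ at which either some $g_s=0$, or $\zeta\ne0$ and $g_x\wedge\zeta=0$. At such a pair, the vanishing map has rank at least $2$ in $r$. Two of its coordinates therefore vanish and have independent differentials. Hence the set is covered by finitely many submanifolds of codimension two, one for each choice of map and pair of coordinates.

Apply Sard's theorem to their projections onto $r$. For almost every $r$, the corresponding points $z$ lie in a finite union $C_r$ of $(N-2)$-dimensional submanifolds. The zeros of $\omega_r$ lie in $C_r$, since $m\neq0$ and the $g_s$ act on different blocks. So $O_r$ is dense and connected.

Suppose that $M\subset O_r$ is an integral hypersurface. By (11), $\zeta$ vanishes on $M\setminus C_r$. This set is dense in $M$, so $\zeta$ vanishes on $M$.

Fix, independently of $r$, a coordinate $u$ of $\zeta$ that is not identically zero. For each multi-index $I$, let
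$$\mathcal H_I=\{z\in\Omega:\partial^Iu=0,\ \nabla\partial^Iu\neq0\}.$$
These are countably many embedded hypersurfaces that do not depend on $r$. Choose a countable dense subset of each.

By analyticity, $u$ vanishes to finite order at every point. Take a point of $M$ where this order is least, say $k\geq1$. All derivatives of order $k-1$ vanish on $M$, and one of them has nonzero gradient at the chosen point. So $M$ contains a relatively open piece of some $\mathcal H_I$. It therefore contains one of the countably many chosen points $z$, and there $\omega_r(z)$ is parallel to $\nabla\partial^Iu(z)$.

For fixed $I$ and $z$, this confines $r$ to a proper affine subspace, because $r\mapsto\omega_r(z)$ has rank at least $2$. Removing these countably many null sets proves the Claim, and with it the theorem. ∎

### A.4 Proof of Corollary 3

Let $q=\Pi^\top m$, so that $E^\top q=m$. Equations (7) and (5) become
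$$(E-\gamma P')^\top q=\mu_0,\qquad \nu=\mu_0+\gamma(P'-\hat P)^\top q .$$
The entries of $\nu$ sum to one. By Theorem 1, the weighting is safe exactly when $\nu$ is constant.

Near a policy where $m$ has no zero entry, $q$ covers a relatively open subset of the affine space $\{q:(E-\gamma P')^\top q=\mu_0\}$. Indeed, a nearby point $q'$ of that space arises from the policy $q'(s,a)/\sum_{a'}q'(s,a')$. So $\nu$ is constant exactly when $(P'-\hat P)^\top$ vanishes on $\ker(E-\gamma P')^\top$. This is (8).

Now let $P'=P$, so that $m\ge\mu_0>0$. The matrix $E-\gamma P$ has rank $|\mathcal S|$, because $\Pi(E-\gamma P)=I-\gamma P_\pi$. Thus (8) says that all minors of order $|\mathcal S|+1$ of $[\,E-\gamma P,\ (I-\Psi)P\,]$ vanish. These are polynomials in $P$, so it suffices to find one stochastic matrix violating (8).

Since $\dim\ker\Psi>|\mathcal S|$, there is $k\in\ker\Psi\setminus\operatorname{ran}E$. We take $|\mathcal S|\ge2$, as there is no distribution to correct otherwise and the last assertion concerns this case only. Choose a positive distribution $p$ on $\mathcal S$, and a small $u\ne0$ whose entries sum to zero. Then $P=\mathbf 1p^\top+ku^\top$ is stochastic, and $(I-\Psi)P=ku^\top$.

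Condition (8) would give $k=(E-\gamma P)v$ for some $v$, that is,
$$(1+\gamma\,u\cdot v)\,k=E\big(v-\gamma(p\cdot v)\mathbf 1\big).$$
As $k\notin\operatorname{ran}E$, both sides vanish. The right side then forces $v=0$, which makes the left side equal to $k\neq0$. This is a contradiction. ∎

### A.5 Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* In case (i), $F_r$ strictly increases along non-stationary orbits, so the two cases exclude each other.

Suppose that the polynomial map $r\mapsto(\omega_r\wedge d\omega_r)(z_1)$ is not identically zero for some $z_1$. Then it is nonzero for almost every $r$, and Lemma 2(a) gives (ii). For an analytic family such points $z_1$ are dense, and we use a countable dense set of them.

Otherwise every $\omega_r$ is integrable. Scalar multiples of these forms are dense in their finite-dimensional linear span $\mathcal L$. So $\omega\wedge d\omega=0$ on all of $\mathcal L$, and by polarization
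$$\omega\wedge d\omega'+\omega'\wedge d\omega=0\qquad(\omega,\omega'\in\mathcal L). \tag{12}$$
The following argument is standard for pencils of foliations (see Cerveau, 2002).

Fix a point, and forms $\omega^1,\omega^2,\omega^3\in\mathcal L$ that are independent there. At that point $d\omega^i=\eta_i\wedge\omega^i$ for some covectors $\eta_i$. By (12), $(\eta_i-\eta_j)\wedge\omega^i\wedge\omega^j=0$, so $\eta_i-\eta_j$ lies in the span of $\omega^i$ and $\omega^j$. Hence there is a covector $\eta_{ij}$ with
$$d\omega^i=\eta_{ij}\wedge\omega^i,\qquad d\omega^j=\eta_{ij}\wedge\omega^j ,$$
and it is unique because $\omega^i$ and $\omega^j$ are independent.

The differences $\eta_{12}-\eta_{13}$, $\eta_{23}-\eta_{12}$ and $\eta_{13}-\eta_{23}$ are multiples of $\omega^1$, $\omega^2$ and $\omega^3$ respectively. They sum to zero, so each vanishes. Call the common covector $\eta$.

Any form in $\mathcal L$ that is nonzero at the point makes an independent triple with two of the $\omega^i$. The same argument then gives $d\omega=\eta\wedge\omega$ for it. By linearity this holds on all of $\mathcal L$.

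The form $\eta$ is smooth, since locally it solves an injective linear system with smooth coefficients. Applying $d$ to $d\omega^i=\eta\wedge\omega^i$ gives $d\eta\wedge\omega^i=0$ for three independent forms, so $d\eta=0$. As $\Omega$ is simply connected, $\eta=d\log c$ for some $c>0$. Then each $\omega_r/c$ is closed. Integrating it from a fixed base point gives $F_r$, which is affine in $r$. ∎

*Proof of Proposition 2.* Here $g_s=A_s\,dp_s$ for scalars $A_s$. At a fixed policy, the vector $(A_s)_s$ ranges over all of $\mathbb R^{\mathcal S}$ as $r$ varies. So Theorem 2 applies.

For a positive function $c$, put $\tilde\nu=\nu/c$ and $\beta=(I-\gamma P_\pi^\top)^{-1}d\tilde\nu$. By (3) and (5),
$$d(\omega_r/c)=\sum_sd\tilde\nu(s)\wedge dV(s)=\sum_sA_s\,\beta_s\wedge dp_s .$$
This vanishes for all $r$ exactly when $\beta_s=y_s\,dp_s$ for scalar functions $y_s$. Writing $\partial_s=\partial/\partial p_s$, that condition is $\partial_s\tilde\nu=y_sR_s$.

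Equality of mixed partial derivatives gives $(\partial_uy_s)R_s=(\partial_sy_u)R_u$ for $u\neq s$. The vectors $R_s$ are independent, so $y_s$ depends only on $p_s$. This proves the equivalence with (9).

Suppose that the blend satisfied (9), with $\Delta_s$ and $\Delta_u$ independent. Its start weights $\nu$ are affine in $p$, have a constant positive sum, and satisfy $\partial_s\nu=-\lambda\gamma\, b(s)\Delta_s$. Put $w=1/c$, so that $\partial_s\partial_u(w\nu)=0$.

Summing the entries gives $\partial_s\partial_uw=0$. What remains is
$$\partial_sw\,\partial_u\nu+\partial_uw\,\partial_s\nu=0,$$
and independence gives $\partial_sw=0$. Then $y_sR_s=w\,\partial_s\nu$. The entries of the right side sum to zero, while those of $R_s$ sum to $1-\gamma$. So $y_s=0$ and $\Delta_s=0$, a contradiction. ∎

### A.6 Proof of Theorem 3

By the Claim of Appendix A.3 and Lemma 3, for almost every $r$ there is a smooth positive path $\sigma:[-\frac12,\frac12]\to\Omega$ whose ends are within $\varepsilon/2$ of $z_0$ and $z_1$. We center the network's logits throughout, which changes neither the policy nor the update.

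**The network.** The first hidden layer has a unit $0$ and one unit for each state. On input $s$, unit $j$ outputs
$$o_j=\tanh(w_{j,s}+u_j),$$
where $u_j$ is $L$ times the weight on the constant input.

Let $\iota_s\in\{\pm1\}^{\mathcal S}$ have entry $+1$ only at $s$. Networks with one hidden $\tanh$ layer approximate any smooth function together with its first derivatives, uniformly on compact sets (Hornik et al., 1990). Extend $\sigma$ smoothly and apply this result to
$$o\mapsto\sum_s\tfrac12(1+o_s)\,\sigma_s(o_0),$$
where $\sigma_s$ is the block of $\sigma$ at state $s$. We obtain upper layers $G$ for which $\tilde\sigma(t)=(G(t,\iota_s))_s$ is still a positive path, with ends within $3\varepsilon/4$ of $z_0$ and $z_1$.

For each state $j$, add a unit $\tanh(1+o_j)$ to the second hidden layer, with zero outgoing weights. Initialize the first layer by
$$w_{0,s}=0,\qquad\tanh u_0=-\tfrac12,\qquad w_{j,s}=B\,\iota_s(j),\qquad u_j=0\quad(j\in\mathcal S).$$

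**The dynamics.** As a function of $u$ and the remaining weights, the network does not depend on $L$. Measure time in units of $L^{-2}$. Then
$$\dot u=(\partial z/\partial u)^\top\omega_r(z),$$
and every other weight has velocity $O(L^{-2})$ on compact sets. This remains true if the output layer uses another smooth one-form.

As $L\to\infty$, solutions therefore converge, on bounded time intervals, to those of the system in which only $u$ moves. In that system let $B\to\infty$. For bounded $u$, the outputs $(o_j)_{j\in\mathcal S}$ tend to $\iota_s$ and their derivatives tend to zero, uniformly. The limiting system is $\dot u_j=0$ for $j\in\mathcal S$, together with
$$\dot u_0=(1-t^2)\;\omega_r(\tilde\sigma(t))\cdot\tilde\sigma'(t)>0,\qquad t=\tanh u_0 .$$
It traverses $\tilde\sigma$ in finite time. Along the way, the activations of the added units across the states form the matrix $\tanh(2)\,I$.

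Choose $B$ large, and then $L$ large. By continuous dependence of solutions on the vector field and the initial condition, both conclusions hold at the stated weights and on a neighborhood of them. ∎
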